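\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\tbh}{\tau_{\mathrm{BH}}}

\begin{document}

\title{Sample-and-Forward: An Elementary Proof of the Limiting
Rejection Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the sample-and-forward procedure of Pournaderi and
Xiang for controlling the false discovery rate (FDR) in a network. Their
main theorem gives the almost sure limit of its rejection threshold under
a mixture model. We prove the theorem by applying the strong law of large
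numbers at the finitely many sampling points. The proof uses no
concentration inequality, no Taylor expansion, and no limit theorem for
the Benjamini-Hochberg (BH) threshold. It covers the same range of the
number of samples and does not need the differentiability assumptions of
the original statement. We also recover the power guarantee and, for a
strictly increasing p-value distribution function, determine exactly when
the threshold converges.
\end{abstract}

\section{Introduction}

When many hypotheses are tested across a network, running the BH
procedure~\cite{bh} requires collecting the p-values in one place, which
may be too costly. The QuTE algorithm~\cite{qute} restricts the exchange of
p-values to neighboring nodes. The \emph{sample-and-forward} method of
Pournaderi and Xiang~\cite{saf} reduces the cost further: a node reports
only $M$ values of its empirical CDF (see~\cite{greedy} for later work on
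the distributed problem). The method controls the FDR in finite samples.
Its power analysis rests on~\cite[Theorem~1]{saf}, which identifies the
limit of the rejection threshold as the number $m$ of p-values grows.

The proof in~\cite{saf}, the only one we know of, goes through the
centralized BH procedure. It takes from the proof
of~\cite[Lemma~4]{large} a window of relative width of order $m^{-1/4}$
around the last crossing of the empirical CDF with the line $t/\alpha$.
It then traps a second crossing in that window, using a Taylor expansion,
a union bound over order statistics, Hoeffding's inequality, and the
Borel-Cantelli lemma. The limit of the BH threshold itself was studied
in~\cite{gw,sts,fz}. The idea of locating that threshold through strict
inequalities for the limiting CDF belongs to this literature, and a
recent formulation for continuous limits is~\cite[Lemma~2]{dob}. We
borrow this idea, but none of these results is used below.

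In this note, we bypass the crossings of the empirical CDF. The center
node makes only $M$ comparisons, and $M$ does not grow with $m$. The
comparisons that matter are either automatic or strict in the population,
so the strong law of large numbers settles all of them at once. Apart from
the strong law, the proof needs only an elementary fixed-point lemma,
which we prove in full. We then derive the corollaries
of~\cite{saf} and show that the limiting BH threshold must be kept off
the sampling grid. The finite-sample FDR guarantees of~\cite{saf} are
separate results that we do not revisit.

\section{Multiple Testing and the BH Threshold}

Fix a level $\alpha\in(0,1)$. For p-values $P_1,\dots,P_m\in[0,1]$, let
\[
\Fc(t)=\frac1m\sum_{k=1}^m\ind\{P_k\le t\}.
\]
The BH procedure rejects the p-values not exceeding
$\tbh=\alpha\hat k/m$, where
$\hat k=\max\{0\le k\le m:P_{(k)}\le\alpha k/m\}$, the $P_{(k)}$ are the
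order statistics, and $P_{(0)}=0$. The power of a procedure is the
expected proportion of non-null p-values that it rejects, this proportion
being $0$ if there are none.

The following lemma is a special case of the Knaster-Tarski
theorem~\cite{tarski}, with its usual proof. That theorem is also invoked
in~\cite{large}, for the existence of the limiting BH threshold.

\begin{lemma}\label{lem}
Let $H:\mathbb{R}\to[0,1]$ be non-decreasing. The equation
$\alpha H(t)=t$ has a largest solution $s\in[0,\alpha]$, and
$\alpha H(t)<t$ for all $t>s$.
\end{lemma}
\begin{IEEEproof}
The set $A=\{t\ge0:t\le\alpha H(t)\}$ contains $0$ and every solution,
and lies in $[0,\alpha]$. Put $s=\sup A$ and $u=\alpha H(s)$. Each
$t\in A$ satisfies $t\le\alpha H(t)\le u$, so $s\le u$. Then
$u=\alpha H(s)\le\alpha H(u)$, so $u\in A$ and $u\le s$. Thus
$\alpha H(s)=s$, and no $t>s$ belongs to $A$.
\end{IEEEproof}

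For $H=\Fc$, the point $s$ has the form $\alpha k/m$. Since
$P_{(k)}\le\alpha k/m$ is equivalent to $\alpha k/m\in A$, we obtain the
familiar representation
\begin{equation}\label{eq:bh}
\tbh=\max\{t\ge0:\alpha\Fc(t)\ge t\}=\alpha\Fc(\tbh).
\end{equation}

\section{Sample-and-Forward for Star Networks}

\subsection{The Procedure}

Fix $M\ge2$, and let $h=\alpha/(M-1)$ and $t_j=(j-1)h$ for
$1\le j\le M$. The procedure of~\cite[Section~III-A]{saf} is as follows.
\begin{itemize}
\item[(1)] \textbf{Sample}: Every node reports its number of p-values and
the values of its empirical CDF at $t_1,\dots,t_M$.
\item[(2)] \textbf{Pool}: The center averages the reports, weighted by
the numbers of p-values, and obtains $S_j=\Fc(t_j)$.
\item[(3)] \textbf{Threshold}: Say that index $j$ \emph{passes} if
$\alpha S_j\ge t_j$. Index $1$ always passes, since $t_1=0$. With $I$ the
largest index that passes, the center broadcasts
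\begin{equation}\label{eq:tau}
\hat\tau=t_I+\alpha(S_I-t_I/\alpha)=\alpha S_I .
\end{equation}
\item[(4)] \textbf{Reject}: Every node rejects its p-values that do not
exceed $\hat\tau$.
\end{itemize}

\begin{remark}
In~\cite{saf}, $\hat\tau$ is also described as the largest solution of
$\alpha\hat\Fc(t)=t$. Here, for $t\in[0,\alpha]$, $\hat\Fc(t)=S_j$ with
$t_j$ the last sampling point not exceeding $t$. The two descriptions
agree. If $I<M$, then $t_I\le\alpha S_I\le\alpha S_{I+1}<t_{I+1}$, and if
$I=M$, then $\alpha S_I=t_M$. In both cases $\alpha S_I$ is a solution.
Conversely, any solution equals $\alpha S_j$ for an index $j$ that
passes, so it is at most $\alpha S_I$.
\end{remark}

\subsection{The Limiting Threshold}

As in~\cite{saf}, let $P_1,P_2,\dots$ be i.i.d.\ with CDF
$F=\pi_0U+\pi_1G$, where $\pi_1=1-\pi_0>0$ is the probability of a
non-null, and $U$ and $G$ are the null and non-null CDFs. Let
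$\tau^*=\sup\{t:F(t)=t/\alpha\}$. All limits are taken as $m\to\infty$
with $M$ fixed.

\begin{assumption}\label{a1}
For some $\delta>0$, we have $F(t)>t/\alpha$ for all
$t\in(\tau^*-\delta,\tau^*)$.
\end{assumption}

\begin{assumption}\label{a2}
There is an index $j^*$ with $t_{j^*}<\tau^*<t_{j^*+1}$.
\end{assumption}

Assumption~\ref{a2} is Assumption~3 of~\cite{saf}. Assumption~\ref{a1} is
the first clause of their Assumption~2, which further requires that $F$ be
continuously differentiable at $\tau^*$ with $F'(\tau^*)\ne1/\alpha$. The
next theorem (proved in Appendix~\ref{app:thm}) is
therefore~\cite[Theorem~1]{saf} with those two requirements removed.

\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold and that
$M>(\alpha/\delta)\ind\{\tau^*>2\delta\}+1$. Then, almost surely,
$I=j^*$ for all large $m$ and
\[
\hat\tau\longrightarrow\overline\tau:=\alpha F(t_{j^*}).
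\]
\end{theorem}

The proof uses independence only to get $S_j\to F(t_j)$ almost surely for
$1\le j\le M$. The theorem thus holds for any array of p-values with this
property, even if they are dependent or differ in law across nodes.

\subsection{Power Analysis}

The next two statements correspond to~\cite[Corollaries~1 and~2]{saf}.
They compare the method with BH, so the limit of $\tbh$ is needed here for
the first time. We include a direct proof of it.

\begin{corollary}\label{c1}
Under the hypotheses of Theorem~\ref{thm},
$t_{j^*}\le\overline\tau\le\tau^*<t_{j^*+1}$, and $\overline\tau=t_{j^*}$
only if $j^*=1$ and $F(0)=0$. Moreover, almost surely $\tbh\to\tau^*$, so
that
\[
\lim(\tbh-\hat\tau)=\tau^*-\overline\tau<\frac{\alpha}{M-1}.
\]
\end{corollary}
\begin{IEEEproof}
By monotonicity and Lemma~\ref{lem},
$\overline\tau\le\alpha F(\tau^*)=\tau^*$. If $j^*\ge2$, then
$\overline\tau>t_{j^*}$ by~\eqref{eq:below} in
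Appendix~\ref{app:thm}. If $j^*=1$, then
$\overline\tau=\alpha F(0)\ge0=t_1$.

Almost surely, $\Fc(q)\to F(q)$ for every rational $q$, and we work on
this event. For rational $q\in(\tau^*-\delta,\tau^*)$, eventually
$\alpha\Fc(q)>q$, and hence $\tbh\ge q$ by~\eqref{eq:bh}. Thus
$\liminf\tbh\ge\tau^*$. Now let $s=\limsup\tbh$. For rational $q>s$,
eventually $\tbh=\alpha\Fc(\tbh)\le\alpha\Fc(q)$, so $s\le\alpha F(q)$.
Letting $q\downarrow s$ gives $s\le\alpha F(s)$ by right-continuity, and
Lemma~\ref{lem} yields $s\le\tau^*$.
\end{IEEEproof}

Write $\Pc_{\mathrm{BH}}(m)$ and $\hat\Pc(m)$ for the powers of BH and of
sample-and-forward. The following is proved in Appendix~\ref{app:power}.

\begin{corollary}\label{c2}
If, in addition, $G$ is $C$-Lipschitz on $(t_{j^*},t_{j^*+1})$, then
\[
\lim\big(\Pc_{\mathrm{BH}}(m)-\hat\Pc(m)\big)
=G(\tau^*)-G(\overline\tau)\le\frac{C\alpha}{M-1}.
\]
\end{corollary}

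\begin{remark}\label{rem:ex}
The case $\overline\tau=t_{j^*}$ does occur. Take $\alpha=1/2$ and
$F(t)=(t+\sqrt t)/2$ on $[0,1]$, so that $\tau^*=1/9$ and we may take
$\delta=1/9$. For $M=2$, all hypotheses of~\cite[Theorem~1]{saf} hold,
with $j^*=1$ and $\overline\tau=0=t_1$. Hence the strict lower bounds
in~\cite[Corollary~1 and Eq.~(8)]{saf} must be made non-strict in this
case. The statement of their theorem is unaffected.
\end{remark}

\subsection{When the Threshold Converges}

The argument for Theorem~\ref{thm} also gives an exact criterion, which
needs neither assumption (see Appendix~\ref{app:sharp} for the proof).

\begin{propo}\label{p}
Let $F$ be strictly increasing on $[0,1]$, as it is when $U$ is uniform
and $\pi_0>0$. Put $J=\max\{j:\alpha F(t_j)\ge t_j\}$. If $J=1$ or
$\alpha F(t_J)>t_J$, then $\hat\tau\to\alpha F(t_J)$ almost surely.
Otherwise, almost surely $\hat\tau$ has no limit.
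\end{propo}

If $\tau^*=t_j>0$, then Lemma~\ref{lem} gives $J=j$ and
$\alpha F(t_J)=t_J$, so $\hat\tau$ diverges. This happens in the example
of Remark~\ref{rem:ex} with $M=10$, where $\tau^*=t_3$.
Assumption~\ref{a2} therefore cannot be omitted from Theorem~\ref{thm}. A
similar borderline case for BH, with a point-mass alternative, is
discussed in~\cite[Section~3]{fz}.

\section{Conclusion}

The limit of the sample-and-forward threshold is determined by the values
of $F$ at the sampling points. Comparing these values with the line
$t/\alpha$ proves the main theorem of~\cite{saf} from the strong law
alone, with no smoothness assumption. The same comparison identifies the
cases in which the threshold has no limit.

\appendix[Proofs]

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

For $j>j^*$ we have $t_j>\tau^*$, so Lemma~\ref{lem} gives
\begin{equation}\label{eq:above}
\alpha F(t_j)<t_j\qquad\text{for all }j>j^*.
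\end{equation}
Next, suppose $j^*\ge2$ and put $d=\tau^*-t_{j^*}$, so that
$0<d<h\le t_{j^*}$. If $\tau^*>2\delta$, the condition on $M$ says that
$h<\delta$. If $\tau^*\le2\delta$, then
$2d<d+t_{j^*}=\tau^*\le2\delta$. In both cases $d<\delta$, and
Assumption~\ref{a1} gives
\begin{equation}\label{eq:below}
\alpha F(t_{j^*})>t_{j^*}\qquad\text{if }j^*\ge2.
\end{equation}

Each $S_j$ is an average of $m$ i.i.d.\ Bernoulli variables with mean
$F(t_j)$. By the strong law of large numbers, almost surely
$S_j\to F(t_j)$ for all $1\le j\le M$. On this event, the finitely many
strict inequalities~\eqref{eq:above} and~\eqref{eq:below} hold with $S_j$
in place of $F(t_j)$ once $m$ is large. Then no index above $j^*$ passes,
while $j^*$ does (recall that index $1$ always passes). Hence $I=j^*$,
and~\eqref{eq:tau} gives
$\hat\tau=\alpha S_{j^*}\to\alpha F(t_{j^*})$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{c2}}\label{app:power}

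Let $\Gc(t)$ be the proportion of non-null p-values that are at most $t$.
The two powers are $\mathbb{E}\,\Gc(\tbh)$ and
$\mathbb{E}\,\Gc(\hat\tau)$. Since $\pi_1>0$, the strong law shows that
almost surely $\Gc(q)\to G(q)$ for all rational $q$. On this event, let
$u_m\to u$, where $G$ is continuous at $u$. For rationals $q<u<q'$,
eventually $\Gc(q)\le\Gc(u_m)\le\Gc(q')$, and so $\Gc(u_m)\to G(u)$.

The Lipschitz hypothesis makes $G$ continuous at $\tau^*$, and also at
$\overline\tau$ when $\overline\tau>t_{j^*}$. In the remaining case,
Corollary~\ref{c1} gives $\overline\tau=0$ and $F(0)=0$. Then $G(0)=0$,
so $G$ is again continuous at $\overline\tau$. By Theorem~\ref{thm},
Corollary~\ref{c1}, and bounded convergence, the two powers tend to
$G(\tau^*)$ and $G(\overline\tau)$. Right-continuity extends the
Lipschitz bound to $[t_{j^*},t_{j^*+1})$, and therefore
$G(\tau^*)-G(\overline\tau)\le C(\tau^*-\overline\tau)\le Ch$.
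\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{p}}\label{app:sharp}

By the definition of $J$, \eqref{eq:above} holds with $J$ in place of
$j^*$. In the first case of the proposition so does~\eqref{eq:below}, and
the last paragraph of Appendix~\ref{app:thm} applies unchanged.

In the second case, $J\ge2$ and $\alpha F(t_J)=t_J$, with
$0<F(t_J)\le F(\alpha)<1$. Thus $W_m=m(S_J-t_J/\alpha)$ is a sum of $m$
i.i.d.\ centered variables with variance $\sigma^2\in(0,\infty)$. For such
sums, the law of the iterated logarithm~\cite{hw} states that
$W_m/\sqrt{2m\log\log m}$ has upper limit $\sigma$ and lower limit
$-\sigma$ almost surely. In particular, $W_m$ takes each sign infinitely
often. When $W_m>0$, index $J$ passes, so $\hat\tau\ge t_I\ge t_J$. When
$W_m<0$ and $m$ is large, no index $j\ge J$ passes, so
$\hat\tau\le\alpha S_{J-1}$. Consequently, almost surely,
\[
\liminf\hat\tau\le\alpha F(t_{J-1})<\alpha F(t_J)=t_J\le\limsup\hat\tau,
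\]
and $\hat\tau$ has no limit. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{bh} Y.~Benjamini and Y.~Hochberg, ``Controlling the false
discovery rate: A practical and powerful approach to multiple testing,''
\emph{J. Roy. Statist. Soc. B}, vol.~57, no.~1, pp.~289--300, 1995.

\bibitem{qute} A.~Ramdas, J.~Chen, M.~Wainwright, and M.~Jordan, ``QuTE:
Decentralized multiple testing on sensor networks with false discovery
rate control,'' in \emph{IEEE Conf. Decision and Control}, 2017,
pp.~6415--6421.

\bibitem{saf} M.~Pournaderi and Y.~Xiang, ``Sample-and-forward:
Communication-efficient control of the false discovery rate in
networks,'' arXiv:2210.02555, 2022.

\bibitem{greedy} M.~Pournaderi, ``Finite-sample FDR control for greedy
aggregation over networks,'' arXiv:2609.14170, 2026.

\bibitem{large} M.~Pournaderi and Y.~Xiang, ``On large-scale multiple
testing over networks: An asymptotic approach,'' arXiv:2211.16059, 2022.

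\bibitem{gw} C.~Genovese and L.~Wasserman, ``Operating characteristics
and extensions of the false discovery rate procedure,'' \emph{J. Roy.
Statist. Soc. B}, vol.~64, no.~3, pp.~499--517, 2002.

\bibitem{sts} J.~D. Storey, J.~E. Taylor, and D.~Siegmund, ``Strong
control, conservative point estimation and simultaneous conservative
consistency of false discovery rates: A unified approach,'' \emph{J. Roy.
Statist. Soc. B}, vol.~66, no.~1, pp.~187--205, 2004.

\bibitem{fz} J.~A. Ferreira and A.~H. Zwinderman, ``On the
Benjamini-Hochberg method,'' \emph{Ann. Statist.}, vol.~34, no.~4,
pp.~1827--1849, 2006.

\bibitem{dob} E.~Dobriban, ``The Benjamini-Hochberg procedure can fail to
control the FDR for correlated two-sided Gaussian tests,''
arXiv:2607.12208, 2026.

\bibitem{tarski} A.~Tarski, ``A lattice-theoretical fixpoint theorem and
its applications,'' \emph{Pacific J. Math.}, vol.~5, no.~2,
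pp.~285--309, 1955.

\bibitem{hw} P.~Hartman and A.~Wintner, ``On the law of the iterated
logarithm,'' \emph{Amer. J. Math.}, vol.~63, no.~1, pp.~169--176, 1941.
\end{thebibliography}

\end{document}
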